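# SPURIOUS CLUSTER POINTS OF AN ALGORITHM WITH PROXIMAL DISTANCES FOR QUASIMONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm on the nonnegative orthant, with separable Bregman distances of entropy or power type, for quasimonotone variational inequalities that have a Minty solution. For each such distance we construct a problem in dimension eight on which the exact iterates are uniquely determined and bounded, yet have an arc of cluster points that are not solutions. The mapping has modulus of continuity $O(t\ln^9(1/t))$, so it is Hölder continuous with every exponent below one. Made set-valued at one point, it disproves a cluster point theorem of Papa Quiroz and Cruzado Acuña. The regularity is optimal up to the power of the logarithm: all cluster points are solutions for locally Lipschitz mappings with bounded proximal parameters, and for the modulus $O(t\ln(1/t))$ if the parameters also stay away from zero.

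**Key Words and Phrases**: Variational inequalities, proximal distances, Bregman distances, quasimonotone mappings, cluster points, counterexample.

**2020 Mathematics Subject Classification**: 90C33, 47J20, 65K15.

## 1. INTRODUCTION

This paper concerns the Variational Inequality Problem (VIP) with a quasimonotone mapping. For this problem, the basic guarantee expected of the Proximal Point Method (PPM) is that all cluster points of its iterates are solutions. We ask how regular the mapping must be for the guarantee to hold.

The difficulty lies on the boundary. A distance such as the Kullback–Leibler divergence makes the iterates move very slowly near certain boundary points, whether or not these solve the problem. For monotone mappings, Burachik and Iusem [3] and Censor et al. [4] dealt with this by assuming paramonotonicity. For minimization, the effect was studied by Chen, Li and So [7]; see also [6] on convergence of the iterates, and [9] on non-KKT cluster points of mirror descent for nonconvex objectives.

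In the quasimonotone case, Brito et al. [2] analyzed second order homogeneous distances, and Langenberg [10] analyzed Bregman distances under additional assumptions. Papa Quiroz et al. [14] and Papa Quiroz and Cruzado Acuña [13] used the general proximal distances of Auslender and Teboulle [1]. Theorem 4.3(a) of [13] asserts that every cluster point is a solution when the mapping is locally bounded, has closed graph, and has a nonzero value at some solution. The last hypothesis serves there to produce a Minty solution.

Our main result is an example that limits every theorem of this kind. We use the Bregman distances of Definition 2.1, which satisfy all the requirements placed on the distance in that theorem, and the moduli of continuity
$$\omega_p(t)=t\ln^p(1/t).$$

- For each of these distances there is a quasimonotone mapping on $\mathbb R^8_+$, with a Minty solution and modulus $O(\omega_9)$, for which the exact (PPM) with $\lambda_k=1$ has an arc of cluster points that are not solutions. Every subproblem has exactly one solution (Theorem 5.1).
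- After the value of this mapping at one point is replaced by a segment, all hypotheses of [13, Theorem 4.3(a)] hold and its conclusion fails (Corollary 5.1).
- A short complementary argument excludes such examples for locally Lipschitz mappings with bounded parameters. It also excludes the modulus $O(\omega_1)$ if the parameters stay away from zero (Theorem 4.1).

Thus, for these distances and for problems with a Minty solution in dimension at least eight, the guarantee holds on the Hölder class of exponent $\alpha\in(0,1]$ exactly when $\alpha=1$.

Section 2 describes the distances and Section 3 the algorithm. Section 4 proves the positive result. Section 5 contains the construction, and Section 6 discusses its scope.

## 2. PRELIMINARIES

Let $C=\mathbb R^n_{++}$, so that $\overline C=\mathbb R^n_+$. We write $B(y,r)$ for the open Euclidean ball intersected with $\overline C$, $\mathbf e_i$ for the $i$-th unit vector, and $\mathbf 1$ for a vector of ones.

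**Definition 2.1.** A *kernel* is a function $\varphi$, continuous on $[0,\infty)$ and $C^\infty$ on $(0,\infty)$, for which there are $\sigma>0$, $c_0>0$ and $a>1$ such that:

- **(K1)** $\varphi''(t)\ge\sigma$ for all $t>0$;
- **(K2)** $c_0\le t\varphi''(t)\le|\varphi'(t)|/a$ for all small $t>0$.

We put $h(x)=\sum_i\varphi(x_i)$ and
$$D(u,t)=\varphi(u)-\varphi(t)-\varphi'(t)(u-t),\qquad H(x,y)=\sum_iD(x_i,y_i).$$

**Remark 2.1.** The regularized entropy $t\ln t-t+\sigma t^2/2$ is a kernel. So is $\sigma t^2/2-t^q$ for $0<q<1$.

**Lemma 2.1.** *Let $\varphi$ be a kernel.*

i) *$\varphi'$ maps $(0,\infty)$ onto $\mathbb R$. If $\zeta(L)=(\varphi')^{-1}(-L)$, then $L^a\zeta(L)$ is nonincreasing for large $L$.*

ii) *For $y\in\overline C$ and $x\in C$ we have $H(y,x)\ge\frac\sigma2\|y-x\|^2$, and $H(y,x)\to0$ as $x\to y$.*

*Proof.* By (K1) and (K2), $\varphi'(\infty)=\infty$ and $\varphi'(0+)=-\infty$. Near zero, the logarithmic derivative of $t|\varphi'(t)|^a$ is $1/t-a\varphi''/|\varphi'|\ge0$. This proves i) and gives $t\varphi'(t)\to0$ as $t\to0$. Part ii) follows from this limit and (K1). □

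Consequently $d=H$ is a proximal distance with $(d,H)\in\mathcal F_+(\overline C)$ that satisfies condition (Iviii), in the notation of [13]. It belongs to the second family of examples in [13, Remark 4.1].

**Definition 2.2.** A mapping $T:\overline C\to\mathbb R^n$ is *quasimonotone* if the numbers
$$\langle T(x),x'-x\rangle\quad\text{and}\quad\langle T(x'),x-x'\rangle$$
are never both positive. For a point-to-set mapping, this is required for all choices of values. We call $T$ *$\omega_p$-continuous* if for each bounded set there is $\ell$ such that $\|T(x)-T(x')\|\le\ell\,\omega_p(\|x-x'\|)$ for all $x,x'$ in that set with $\|x-x'\|\le1/2$.

## 3. INEXACT PROXIMAL METHOD

The (VIP) asks for $\bar x\in\overline C$ such that $\langle T(\bar x),x-\bar x\rangle\ge0$ for all $x\in\overline C$. Equivalently, $T(\bar x)\ge0$ and $\bar x_iT_i(\bar x)=0$ for all $i$. For our distances, the algorithm of [13] reads as follows.

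**(IPP) Algorithm.** Choose $x^0\in C$, parameters $0<\lambda_k\le\overline\lambda$, and tolerances $\eta_k\ge0$ with $\sum\eta_k<\infty$. For $k\ge1$, find $x^k\in C$ and $e^k\in\mathbb R^n$ such that
$$T(x^k)+\lambda_k\big(\nabla h(x^k)-\nabla h(x^{k-1})\big)=e^k,\qquad \frac{\|e^k\|}{\lambda_k}\le\eta_k\sqrt{H_k},\tag{3.1}$$
where $H_k=H(x^k,x^{k-1})$.

We consider infinite sequences generated in this way, under the following assumption.

**(M)** There is a Minty solution: a point $x^*\in\overline C$ with $\langle T(x),x^*-x\rangle\le0$ for all $x\in\overline C$.

The three point identity [5] gives, for every $y\in\overline C$,
$$H(y,x^k)=H(y,x^{k-1})-H_k+\lambda_k^{-1}\langle T(x^k)-e^k,y-x^k\rangle.\tag{3.2}$$
The first part of the next result is essentially [13, Proposition 4.4].

**Proposition 3.1.** *Let $T$ be continuous and satisfy* (M). *Then:*

i) *$\{x^k\}$ is bounded, $\sum H_k<\infty$, $\sum\|e^k\|/\lambda_k<\infty$, and $x^k-x^{k-1}\to0$;*

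ii) *each cluster point $y$ satisfies $y_iT_i(y)=0$ for all $i$.*

*Proof.* From (3.2), Lemma 2.1 and Young's inequality,
$$(1-\eta_k^2/\sigma)H(x^*,x^k)\le H(x^*,x^{k-1})-H_k/2.$$
Since $\sum\eta_k^2<\infty$, the numbers $H(x^*,x^k)$ are bounded and $\sum H_k<\infty$. This implies i).

If $y_i>0$, then $\varphi'(x_i^k)-\varphi'(x_i^{k-1})\to0$ along any subsequence converging to $y$. Hence $T_i(y)=0$ by (3.1). □

It remains to decide whether $T(y)\ge0$ at every cluster point.

## 4. GLOBAL CONVERGENCE

On an open set, a continuous quasimonotone mapping without zeros is pseudomonotone; compare [8]. With enough regularity, a version of this fact holds at the boundary.

**Lemma 4.1.** *Let $T$ be quasimonotone and $\omega_1$-continuous. Suppose that $T_i\le-b<0$ on $B(y,2r)$ for some $i$, where $y\in\overline C$ and $r\le1/16$. If $x\in B(y,r)$ and $\langle T(x),y-x\rangle>0$, then $\langle T(y),y-x\rangle>0$.*

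*Proof.* Put $x_t=x+t(y-x)$ and $\psi(t)=\langle T(x_t),y-x\rangle$. Suppose that $\psi$ has a first zero $\bar t\in(0,1]$. Let $m$ bound $\|T\|$ on $B(y,2r)$.

For $t<t+u\le\bar t$, set $\theta=u\psi(t)/(2m)$ and $w=x_{t+u}+\theta\mathbf e_i$. Then $\langle T(x_t),w-x_t\rangle>0$, so
$$0\le\langle T(w),w-x_t\rangle\le u\psi(t+u)+u\ell\theta\ln(1/\theta)-b\theta.$$
Let $t$ be close to $\bar t$, so that $\psi(t)$ is small, and put $u(t)=b/(4\ell\ln(1/\psi(t)))$. For $u\le u(t)$ we have $u\ell\ln(1/\theta)\le b/2$, and therefore
$$\psi(t+u)\ge\frac b{4m}\psi(t)>0.$$
In particular, $t+u(t)<\bar t$.

Now iterate $t_{j+1}=t_j+u(t_j)$. All $t_j$ stay below $\bar t$. But $\ln(1/\psi(t_j))=O(j)$, so $\sum_ju(t_j)=\infty$, a contradiction. □

The next proof uses a cluster point as a local substitute for a solution. A boundary argument with the same purpose, for convex-concave problems, appears in [12].

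**Theorem 4.1.** *Let $T$ be quasimonotone and satisfy* (M). *Suppose that either*

(a) *$T$ is locally Lipschitz on $\overline C$, or*

(b) *$T$ is $\omega_1$-continuous and $\inf_k\lambda_k>0$.*

*Then every cluster point of the* (IPP) *sequence solves the* (VIP).

*Proof.* Let $\omega=\omega_0$ in case (a) and $\omega=\omega_1$ in case (b). Suppose that $y$ is a cluster point and that $I=\{i:T_i(y)<0\}$ is nonempty. Choose $b>0$ and $r\le1/16$ such that $T_i\le-b$ on $B(y,2r)$ for all $i\in I$.

For $x\in B(y,r)$, let $\hat x$ be $x$ with its coordinates in $I$ replaced by zero. Proposition 3.1 gives $\hat x\in B(y,r)$ and $\langle T(y),y-\hat x\rangle\le0$. By Lemma 4.1, $\langle T(\hat x),y-\hat x\rangle\le0$. Hence, for some constant $c_1$,
$$\langle T(x),y-x\rangle\le c_1\sum_{i\in I}\omega(x_i),\qquad x\in B(y,r).\tag{4.1}$$

We claim that there are $\varepsilon_j\to0$ such that
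$$\sum_{l=j+1}^k\frac{\omega(x_i^l)}{\lambda_l}\le\varepsilon_j\quad\text{whenever }i\in I\text{ and }x^{j+1},\dots,x^k\in B(y,r).\tag{4.2}$$
First, $x_i^k\to0$ along the indices with $x^k\in B(y,r)$, by Proposition 3.1 ii). Also, for $x^l\in B(y,r)$,
$$\varphi'(x_i^l)-\varphi'(x_i^{l-1})\ge\frac{b-\|e^l\|}{\lambda_l}.\tag{4.3}$$

In case (a), multiply (4.3) by $x_i^l$. The left side becomes
$$D(x_i^l,x_i^{l-1})+D(0,x_i^l)-D(0,x_i^{l-1}).$$
Summation and Proposition 3.1 i) give (4.2).

In case (b), the right side of (4.3) is at least $b'=b/(2\overline\lambda)$ for large $l$. Thus $x_i^{k-m}\le\zeta(-\varphi'(x_i^k)+mb')$ for $0\le m<k-j$. Since $\omega(\zeta(L))=O(L^{-a}\ln L)$, we again obtain (4.2).

Take $j$ large with $x^j$ close to $y$. As long as $x^{j+1},\dots,x^k\in B(y,r)$, relations (3.2), (4.1) and (4.2) give $H(y,x^k)<\sigma r^2/8$. Thus $\|x^k-y\|<r/2$, and $x^{k+1}\in B(y,r)$ because the steps tend to zero. The sequence therefore never leaves $B(y,r)$. Then (4.3) forces $\varphi'(x_i^k)\to+\infty$, which contradicts boundedness. □

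## 5. FAILURE OF CONVERGENCE

Fix a kernel and let $n=8$. Write $x=(s,z)$, with $s=(s_1,s_2)\in\mathbb R^2\times\mathbb R^2$ and $z\in\mathbb R^4$. Put
$$Z=z_1+\dots+z_4,\qquad L(z)=-\big(\varphi'(z_1),\dots,\varphi'(z_4)\big).$$

In our example, $s^k$ runs infinitely many laps near a closed curve while $z^k\to0$. On one arc of the curve, the last four components of $T$ are negative, so this arc contains no solution. The coordinates of $z$ grow there and must be reduced elsewhere. The main task is to reduce them without destroying quasimonotonicity.

We use two classical devices: the monotone field of a convex-concave function [15], and coordinates that dominate in turn on geometrically growing scales, as near a heteroclinic cycle [11].

The letter $c$ denotes positive constants. These constants, and those implicit in $O(\cdot)$, do not depend on the iteration, on the lap number $\nu$, or on the number $\nu_0$ of the first lap. We take $\nu_0$ large at the end. Angles are real numbers, with $1^\circ=\pi/180$.

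### 5.1. A closed curve

Let $o=(1,1)$, and let $J$ be the rotation of the plane by $90^\circ$. For $\xi\in\mathbb R^2_{++}$, put
$$N(\xi)=\operatorname{diag}(\varphi''(\xi_1),\varphi''(\xi_2)),\quad V(\xi)=D(1,\xi_1)+D(1,\xi_2),\quad f(\xi)=N(\xi)^{-1}J(\xi-o).$$
Since $\nabla V=N(\xi)(\xi-o)$, the flow of $f$ preserves $V$. Fix a closed disc $\Omega\subset\mathbb R^2_{++}$ centered at $o$ on which $V$ is strongly convex.

The small level curves of $V$ are periodic orbits. Hence, on a set $\{0<V<v_1\}\subset\operatorname{int}\Omega$, there is a smooth angle $\vartheta$, with values modulo $2\pi$, such that $\vartheta=0$ on the ray $o+\mathbb R_+\mathbf e_1$ and
$$\langle\nabla\vartheta,f\rangle=\varpi(V)>0.$$
Here $\varpi$ is the frequency of the orbit, a smooth function of the level.

For $0<v<v_1$, let $\gamma(t)$ be the point with $V=v$ and $\vartheta=t$. Define
$$\Gamma_\beta(t)=\big(\gamma(t),\gamma(2t+\beta)\big),\qquad A(s)=-\frac1{\varpi(v)}\big(J(s_1-o),\,2J(s_2-o)\big).$$
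The mapping $A$ is affine with skew linear part, and it vanishes at $s^*=(o,o)$.

Let $\varrho=\|\gamma(0)-o\|$. Rescaling the differential equation shows that $(\gamma(t)-o)/\varrho\to(\cos t,\sin t)$ in $C^1$ as $v\to0$. Therefore
$$\frac{\varpi(v)}{\varrho^2}\big\langle A(\Gamma_\beta(t)),\Gamma_\beta(t+u)-\Gamma_\beta(t)\big\rangle\longrightarrow-(\sin u+2\sin2u)$$
in $C^1$ with respect to $u$, uniformly in $t$ and $\beta$. Both sides vanish at $u=0$.

The function $\sin u+2\sin2u=\sin u\,(1+4\cos u)$ has positive derivative at zero. It is positive at every other point of
$$\Theta=[0^\circ,103^\circ]\cup[182^\circ,254^\circ].$$
We may thus fix $v$ so small that
$$\big\langle A(\Gamma_\beta(t)),\Gamma_\beta(t+u)-\Gamma_\beta(t)\big\rangle\le-cu\qquad(t,\beta\in\mathbb R,\ u\in\Theta).\tag{5.1}$$
Since $\langle\nabla V,\xi-o\rangle/V\to2$ at $o$, we may also require
$$\tfrac32v<\langle\nabla V(\xi),\xi-o\rangle<\tfrac52v\quad\text{near }\{V=v\}.\tag{5.2}$$

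### 5.2. A singular monotone field

Let $g(0)=0$ and $g=\omega_9$ on $(0,e^{-9}]$, and let $g$ be constant on $[e^{-9},\infty)$. This function is concave and nondecreasing, and it is $C^1$ on $(0,\infty)$. The function
$$G(t)=\int_0^t\frac{du}{g(u)}$$
is a concave increasing bijection of $[0,\infty)$. For small arguments,
$$G(t)=\frac1{8\ln^8(1/t)},\qquad G^{-1}(u)=\exp\big(-(8u)^{-1/8}\big).$$

On $\Omega^2\times\mathbb R^4_+$, define
$$\delta_i=V(s_i)-v,\qquad\Psi(s)=\frac9{14v}\sum_{i=1}^2(\delta_i)_+^{7/3},\qquad R(s)=\|s-s^*\|,$$
$$E(s)=G^{-1}(\Psi/R),\qquad Y(x)=Z+E(s),\qquad\Lambda(s,z)=R(s)\,G(Y(x)).$$
The function $\Psi$ is convex and $C^2$. It vanishes near $s^*$, where we set $E=0$. At points with $Y>0$ and $s\ne s^*$, put
$$M(x)=\big(A+\nabla\Psi+\nabla_s\Lambda,\ -\nabla_z\Lambda\big).$$
Explicitly,
$$\nabla_s\Lambda=G(Y)\nabla R+\frac{g(E)}{g(Y)}R\,\nabla(\Psi/R),\qquad\nabla_z\Lambda=\frac R{g(Y)}\mathbf 1.\tag{5.3}$$

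**Lemma 5.1.** *Suppose that $M(x)$ is defined and $x'=(s',z')\in\Omega^2\times\mathbb R^4_+$. Then*
$$\langle M(x),x'-x\rangle\le\langle A(s),s'-s\rangle+2\Psi(s')-\Psi(s)+R(s')G(Z).\tag{5.4}$$
*If $M(x')$ is also defined, then*
$$\langle M(x)-M(x'),x-x'\rangle\ge c\sum_{i=1}^2\Big(\delta_i(s)_+^{4/3}+\delta_i(s')_+^{4/3}\Big)\|s_i-s_i'\|^2.\tag{5.5}$$

*Proof.* Clearly $\Lambda$ is concave in $z$. To prove convexity in $s$, fix $Z>0$ and let $\kappa(u)=G(Z+G^{-1}(u))$. Then $\kappa(u)\ge u$, and
$$\kappa'(u)=\frac{g(G^{-1}(u))}{g(Z+G^{-1}(u))}\in[0,1].$$
This derivative is nondecreasing because $\ln g$ is concave. The perspective $(u,R)\mapsto R\kappa(u/R)$ is therefore convex. It is nondecreasing in both variables, since $\kappa'\ge0$ and $\kappa-u\kappa'\ge0$. As $\Psi$ and $R$ are convex, so is $\Lambda(\cdot,z)$. The cases $Z=0$ and $s=s^*$ follow by continuity. Consequently,
$$\langle M(x),x'-x\rangle\le\langle A(s)+\nabla\Psi(s),s'-s\rangle+\Lambda(s',z)-\Lambda(s,z').\tag{5.6}$$
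Subadditivity of $G$ gives $0\le\Lambda\le\Psi+RG(Z)$, and (5.4) follows.

Adding (5.6) to its counterpart with $x$ and $x'$ exchanged bounds the left side of (5.5) below by $\langle\nabla\Psi(s)-\nabla\Psi(s'),s-s'\rangle$. Write $\nabla_{s_i}\Psi=\mu_i\nabla V(s_i)$, where $\mu_i=\frac3{2v}(\delta_i)_+^{4/3}$, and use primes for values at $s'$. By strong convexity of $V$, the $i$-th block contributes at least
$$(\mu_i-\mu_i')(\delta_i-\delta_i')+c(\mu_i+\mu_i')\|s_i-s_i'\|^2.$$
The first term is nonnegative. □

Multiplying $M$ by $g(Y)$ removes its singularity at $Y=0$. We obtain
$$F(x)=\Big(g(Y)(A+\nabla\Psi)+g(Y)G(Y)\nabla R+g(E)R\,\nabla(\Psi/R),\ -R\mathbf 1\Big).$$
Thus $F=g(Y)M$ where $Y>0$, and $F=(0,-R\mathbf 1)$ where $Y=0$.

Let $y_0=(\Gamma_0(0),0)$, and let $U$ be the closure of $B(y_0,2r)$. Choose $r>0$ so small that $s\in\operatorname{int}\Omega^2\setminus\{s^*\}$ and $|\vartheta(s_1)|<1^\circ$ on $U$. By (5.1), (5.4) and continuity, we can also ensure that
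$$\langle M(x),x'-x\rangle<0\tag{5.7}$$
whenever $x\in U$, $Y(x)>0$, and $s'$ is within distance $r$ of one of
$$\Gamma_0(10^\circ),\quad\Gamma_0(100^\circ),\quad\Gamma_0(190^\circ),\quad\Gamma_0(230^\circ).$$
Fix a Lipschitz function $\rho:\overline C\to[0,1]$ that equals one on $B(y_0,r)$ and zero outside $U$. Extend $\rho F$ by zero outside $U$.

We call a mapping *dual Lipschitz* if, on $C$, it is a Lipschitz function of $\nabla h(x)$. By (K1), every Lipschitz mapping is dual Lipschitz.

**Lemma 5.2.** *The mapping $\rho F$ is $\omega_9$-continuous and dual Lipschitz.*

*Proof.* On $U$, the functions $E$ and $Y$ are Lipschitz, and $\nabla E=g(E)\nabla(\Psi/R)$. Since $g$ is concave, $g(E)$ and $g(Y)$ are $\omega_9$-continuous. So is $g(Y)G(Y)$, because $0\le(gG)'=O(1+g')$ on bounded intervals. All other factors in $\rho F$ are Lipschitz.

The $s$-derivatives of these three functions are $O(1+g'(E)g(E))$, hence bounded. Their derivatives with respect to $\varphi'(z_j)$ are
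$$O\big((1+g'(Y))/\varphi''(z_j)\big)=O\big(Y+Yg'(Y)\big)=O(1),$$
by (K2) and the inequality $Yg'(Y)\le g(Y)$. □

Fix $\varepsilon>0$ such that the supremum norm and the dual Lipschitz constant of $\varepsilon\rho F$ are at most $1/4$.

### 5.3. Reducing the small coordinates

Since $a>1$, we can fix $B>8$ with
$$(4B+1)(8/B)^a<1.\tag{5.8}$$
During lap $\nu$, the vector $2^{-\nu}L(z)$ will follow the polygon $Q_0Q_1\dots Q_8$ given below. The passage from $Q_{j-1}$ to $Q_j$ takes place at a *station* near the angle $\theta_j$.

| $j$ | $\theta_j$ | $Q_j$ | reduced coordinate $i(j)$ |
|---|---|---|---|
| 0 | | $(3,\ 2B,\ 2B,\ 1/B)$ | |
| 1 | $10^\circ$ | $(2,\ 2B-1,\ 2B-1,\ 2B)$ | 4 |
| 2 | $95^\circ$ | $(2,\ 2,\ 2B-1,\ 2B)$ | |
| 3 | $100^\circ$ | $(2B,\ 1,\ 2B-2,\ 2B-1)$ | 1 |
| 4 | $150^\circ$ | $(2B,\ 1,\ 2,\ 2B-1)$ | |
| 5 | $190^\circ$ | $(2B-1,\ 4B+1,\ 1,\ 2B-2)$ | 2 |
| 6 | $220^\circ$ | $(7,\ 4B+1,\ 1,\ 2B-2)$ | |
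| 7 | $230^\circ$ | $(6,\ 4B,\ 4B,\ 2B-3)$ | 3 |
| 8 | $275^\circ$ | $(6,\ 4B,\ 4B,\ 2/B)$ | |

We have $Q_8=2Q_0$. Componentwise,
$$Q_j-Q_{j-1}\le0\quad(j\text{ even}),\qquad Q_j-Q_{j-1}\le(4B+1)\mathbf e_{i(j)}-\mathbf 1\quad(j\text{ odd}).\tag{5.9}$$

Station $j$ of lap $\nu$ is the interval
$$I_{\nu j}=\theta_j-\nu^{-1/2}+[0,\nu^{-2}].$$
For large $\nu$ and every $\nu'>\nu$, the interval $I_{\nu'j}$ begins at least $c\nu^{-3/2}$ after $I_{\nu j}$ ends.

By rescaling a fixed smooth bump, choose $\psi_{\nu j}\ge0$ with support in $I_{\nu j}$ and integral one. Define
$$\mathcal L(2\pi\nu+u)=2^\nu\Big(Q_0+\sum_{j=1}^8(Q_j-Q_{j-1})\int_0^u\psi_{\nu j}\Big),\qquad0\le u\le2\pi,$$
$$W_\nu(s)=2^\nu\sum_{j=1}^8\psi_{\nu j}(\vartheta(s_1))\,(Q_j-Q_{j-1}).$$
The function $\mathcal L$ is smooth because $Q_8=2Q_0$. To make $W_\nu$ smooth on all of $\Omega^2$, multiply it by a fixed smooth cutoff in $V(s_1)$, equal to one near $v$ and supported in $(0,v_1)$. Then $\|W_\nu\|_{C^2}=O(\nu^62^\nu)$. Writing $W_\nu'$ for its Jacobian, put
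$$S_\nu(x)=\big(-W_\nu'(s)^{\mathsf T}z,\ W_\nu(s)\big),\qquad M_\nu=M+S_\nu.$$

Where $\delta_i>0$, set $w_i=\delta_i^{-1/3}$. Consider the compact subset of $C$
$$K_\nu=\Big\{x:\ s\in\Omega^2,\ \ \nu\le w_1,w_2\le30\nu,\ \ \frac{2^\nu}{2B}\le L_j(z)\le6B\,2^\nu\text{ for all }j\Big\}.$$
On $K_\nu$, the quantities $\delta_i$, $\Psi$ and $\ln(1/E)$ have exact orders $\nu^{-3}$, $\nu^{-7}$ and $\nu^{7/8}$, respectively. By Lemma 2.1, $Z=O(2^{-a\nu})$. Hence
$$g(Y)+\frac ZE+\nu^62^\nu Z+\frac{2^{-\nu}}{g(E)}=O(\nu^{-20}),\qquad G(Z)=O(\nu^{-8}).\tag{5.10}$$
Moreover, $0\le G(Y)-G(E)\le Z/g(E)\le Z/E$ and $0\le1-g(E)/g(Y)\le Z/E$. Thus (5.3) gives, on $K_\nu$,
$$M_\nu(x)=\Big(A(s)+2\nabla\Psi(s)+O(\nu^{-20}),\ W_\nu(s)+O(2^\nu\nu^{-20})\Big).\tag{5.11}$$

Extend the restriction of $M_\nu$ to $K_\nu$ to a compactly supported Lipschitz mapping $\widetilde M_\nu$ on $\overline C$. Choose decreasing radii $0<r_\nu\le4^{-\nu}$ such that moving a point of $K_\nu$ by at most $r_\nu$ keeps it in $C$ and changes $L$ by at most one.

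Finally, choose $0<b_\nu\le4^{-\nu}$ so small that the following holds. For every $\chi:\overline C\to[0,1]$ with Lipschitz constant at most $1/r_\nu$, the supremum norm, Lipschitz constant and dual Lipschitz constant of
$$b_\nu\,\chi\,(1-\rho)\widetilde M_\nu$$
are all at most $4^{-\nu}$.

### 5.4. The sequence

Set $t_0=2\pi\nu_0$, and determine $x^0$ by
$$\vartheta(s_i^0)=0,\qquad w_i(s^0)=2t_0\quad(i=1,2),\qquad L(z^0)=2^{\nu_0}Q_0.$$
We say that step $k$, and the point $x^k$, belong to *lap $\nu$* if $2\pi\nu\le t_{k-1}<2\pi(\nu+1)$. In that case, define $x^k$ by
$$T_\nu(x^k)+\nabla h(x^k)-\nabla h(x^{k-1})=0,\qquad T_\nu=\varepsilon\rho F+b_\nu(1-\rho)\widetilde M_\nu.\tag{5.12}$$
This equation has exactly one solution by the contraction principle. Indeed, $\nabla h:C\to\mathbb R^8$ is bijective, and $T_\nu$ has dual Lipschitz constant at most $1/2$. Let $t_k$ be the determination of $\vartheta(s_1^k)$ nearest to $t_{k-1}$.

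**Lemma 5.3.** *If $\nu_0$ is large, then $t_k$ increases strictly to infinity. There is $\beta=O(\nu_0^{-2})$ such that every step $k$ of lap $\nu$ satisfies $x^k\in K_\nu$ and*
$$t_k-t_{k-1}=O(\nu^{-20}),\qquad1\le\frac{w_i(s^k)-w_i(s^{k-1})}{t_k-t_{k-1}}\le3,\tag{5.13}$$
$$s^k=\Gamma_\beta(t_k)+O(\nu^{-2}),\qquad L(z^k)=\mathcal L(t_k)+O(2^\nu/\nu).\tag{5.14}$$

*Proof.* Assume inductively that
$$t_{k-1}\le w_i(s^{k-1})\le3t_{k-1},\qquad\|L(z^{k-1})-\mathcal L(t_{k-1})\|\le2^\nu/(4B).$$
Write $\Delta$ for an increment during step $k$. Since $\|T_\nu\|\le1$, the point $\tilde x=(s^{k-1},z^k)$ lies in $K_\nu$. By (5.10), the $s$-component of $T_\nu(\tilde x)$ is $O(\nu^{-20})$. Comparing $T_\nu(x^k)$ with $T_\nu(\tilde x)$ in (5.12) gives
$$\|\Delta\nabla_sh\|\le O(\nu^{-20})+\tfrac12\|\Delta\nabla_sh\|.$$
Hence $\Delta s=O(\nu^{-20})$, and $x^k\in K_\nu$.

It follows that $T_\nu(x^k)=\tau M_\nu(x^k)$, where
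$$0<\tau=\varepsilon\rho g(Y)+b_\nu(1-\rho)=O(\nu^{-20}).$$
The function $\tau$ has a positive minimum on $K_\nu$. Substituting (5.11) into (5.12), we obtain
$$\Delta s_i=\tau\Big(\frac i{\varpi(v)}f(s_i)-\frac3v\delta_i^{4/3}(s_i-o)+O(\nu^{-20})\Big),\qquad i=1,2.$$
By Taylor's formula,
$$\Delta\vartheta(s_i)=i\tau\big(1+O(\nu^{-3})\big),\qquad\Delta w_i=\tau\Big(\frac{\langle\nabla V(s_i),s_i-o\rangle}v+O(\nu^{-16})\Big).$$
Together with (5.2), this proves (5.13).

For the other coordinates, (5.11) gives
$$\Delta L=\tau\big(\mathcal L'(t_k)+O(2^\nu\nu^{-20})\big).$$
Since $\mathcal L'=O(2^\nu\nu^2)$ and $\mathcal L''=O(2^\nu\nu^4)$, it follows that
$$\Delta L-\big(\mathcal L(t_k)-\mathcal L(t_{k-1})\big)=O(2^\nu/\nu)\,\Delta t.$$
Summing over all steps up to $k$ proves the second estimate in (5.14). For large $\nu_0$, this closes the induction. Each lap is finite because $\tau$ is bounded below on $K_\nu$.

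Finally, the increments of $\vartheta(s_2^k)-2t_k$ are $O(\nu^{-3})\Delta t$. This quantity therefore converges to some $\beta=O(\nu_0^{-2})$, with remainder $O(\nu^{-2})$. Since $\delta_i=O(\nu^{-3})$, the first estimate in (5.14) follows. □

### 5.5. The mapping

Let $\mathcal O_\nu$ be the finite set of iterates of lap $\nu$, and put
$$\chi_\nu(x)=\big(1-\operatorname{dist}(x,\mathcal O_\nu)/r_\nu\big)_+,\qquad X_\nu=\{\chi_\nu>0\}.$$
Our mapping is
$$T=\varepsilon\rho F+\sum_{\nu\ge\nu_0}b_\nu\chi_\nu(1-\rho)\widetilde M_\nu.\tag{5.15}$$

To a point $x\in X_\nu$ we assign a time $t$: the determination of $\vartheta(s_1)$ closest to the time of a nearest point of $\mathcal O_\nu$. By Lemma 5.3 and the choice of $r_\nu$, we have $X_\nu\subset K_\nu$ and
$$s=\Gamma_\beta(t)+O(\nu^{-2}),\qquad L(z)=\mathcal L(t)+O(2^\nu/\nu).\tag{5.16}$$

Suppose that $x\in X_\nu$ and $x'\in X_{\nu'}$, where $\nu<\nu'$, and that their times differ by at least a fixed positive constant. Then (5.13) gives $w_1(s')-w_1(s)\ge c$. Hence $\delta_1(s)-\delta_1(s')\ge c\nu^{-4}$, and
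$$\|s-s'\|\ge c\nu^{-4}.\tag{5.17}$$

The next lemma is the reason for the choice of the table. It shows that a later station that could conflict with an earlier point lies ahead of that point, in the sense of (5.1).

**Lemma 5.4.** *Let $\nu_0$ be large, and let $x\in X_\nu$ and $x'\in X_{\nu'}$ with $\nu<\nu'$. If $\langle W_{\nu'}(s'),z\rangle>0$, then $\langle M_\nu(x),x'-x\rangle<0$.*

*Proof.* Let $t$ and $t'$ be the two times. By (5.9), $x'$ lies at an odd station $j$, and $z_i>Z/(4B+1)$ for $i=i(j)$. Lemma 2.1 and (5.8) imply $L_i(z)<(B/8)\min_lL_l(z)$. By (5.16),
$$\mathcal L_i(t)<\frac B7\min_l\mathcal L_l(t).\tag{5.18}$$

Along the polygon, the smallest coordinate never exceeds $7$. Thus (5.18) excludes every part of the polygon on which coordinate $i$ is at least $B$. For $i=1$ it also excludes $Q_0$ and $Q_8$, where the first coordinate is $3B$ times the fourth. The remaining possibilities are listed below. Each range includes the stations at its ends.

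| $j$ | position of $x$ in lap $\nu$ | $u=t'-t$ modulo $2\pi$ |
|---|---|---|
| 1 | up to station 1, or from station 8 on | $c\nu^{-3/2}\le u\le96^\circ$ |
| 3 | stations 1 to 3 | $c\nu^{-3/2}\le u\le91^\circ$ |
| 3 | stations 6 to 8 | $184^\circ\le u\le241^\circ$ |
| 5 | stations 2 to 5 | $c\nu^{-3/2}\le u\le96^\circ$ |
| 7 | stations 4 to 7 | $c\nu^{-3/2}\le u\le81^\circ$ |

The lower bound $c\nu^{-3/2}$ comes from the forward displacement of the stations between laps. In every case $u\in\Theta$. From (5.1) and (5.16),
$$\langle A(s),s'-s\rangle\le-c\nu^{-3/2}+O(\nu^{-2}).$$
The other terms in (5.4) are $O(\nu^{-7})$. Also $\langle S_\nu(x),x'-x\rangle=O(\nu^{-20})$, because $Z$ and $Z'$ are both $O(2^{-a\nu})$. The conclusion follows. □

**Proposition 5.1.** *If $\nu_0$ is large, then $T$ is quasimonotone and $x^*=(s^*,0)$ is a Minty solution.*

*Proof.* Call $F(x)$ an *admissible vector* at $x\in U$, and call $M_\nu(x)$ an admissible vector at $x\in X_\nu$. Each $T(x)$ is a nonnegative combination of admissible vectors at $x$. It therefore suffices to show that $\langle m,x'-x\rangle$ and $\langle m',x-x'\rangle$ are not both positive when $m$ is admissible at $x$ and $m'$ at $x'$. Denote the sum of these two numbers by $\Sigma$.

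If $x\in U$ and $Y(x)=0$, then $\langle F(x),x'-x\rangle=-R(s)Z'\le0$. At the other points of $U$, we may replace $F$ by its positive multiple $M$. If neither vector contains a nonzero term $S_\nu$, then $\Sigma\le0$ by (5.5). We may thus assume that at least one of the points lies at a station of its lap. There are three cases.

**a) Both points belong to the same lap $\nu$.** The terms $S_\nu$ contribute to $\Sigma$ the amount
$$\big\langle z,W_\nu(s')-W_\nu(s)-W_\nu'(s)(s'-s)\big\rangle+\big\langle z',W_\nu(s)-W_\nu(s')-W_\nu'(s')(s-s')\big\rangle.$$
By (5.10), this is $O(\nu^{-20})\|s-s'\|^2$. By (5.5), $M$ contributes at most $-c\nu^{-4}\|s-s'\|^2$. Hence $\Sigma\le0$.

**b) $x\in X_\nu$ and $x'\in X_{\nu'}$, with $\nu<\nu'$.** By Lemma 5.4, we may assume that $\langle W_{\nu'}(s'),z\rangle\le0$. All the other contributions of $S_\nu$ and $S_{\nu'}$ to $\Sigma$ are $O(\nu^{-20})$.

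One of the points is at a station, so the times differ by at least $5^\circ$. By (5.5) and (5.17),
$$\Sigma\le-c\nu^{-12}+O(\nu^{-20})<0.$$

**c) $x\in U$ with $m=M(x)$, and $x'\in X_\nu$ lies at station $j$.** If $j$ is odd, then $s'$ is within distance $r$ of $\Gamma_0(\theta_j)$, and (5.7) applies.

If $j$ is even, then $W_\nu(s')\le0$, so $\langle S_\nu(x'),x-x'\rangle\le O(\nu^{-20})$. Moreover $\|s-s'\|\ge c$, because $|\vartheta(s_1)|<1^\circ$. Thus (5.5) gives
$$\Sigma\le-c\nu^{-4}+O(\nu^{-20})<0.$$

This proves quasimonotonicity. For the last assertion, (5.4) gives $\langle M(x),x^*-x\rangle\le-\Psi(s)$. On $X_\nu$ it follows that
$$\langle M_\nu(x),x^*-x\rangle\le-c\nu^{-7}+O(\nu^{-20})<0.$$
Points with $Y=0$ were treated above. Hence $\langle T(x),x^*-x\rangle\le0$ on $\overline C$. □

**Theorem 5.1.** *For every kernel in the sense of Definition 2.1, there are a compactly supported mapping $T:\mathbb R^8_+\to\mathbb R^8$ and a point $x^0\in\mathbb R^8_{++}$ with the following properties.*

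i) *$T$ is quasimonotone and $\omega_9$-continuous. In particular, it is Hölder continuous with every exponent $\alpha<1$.*

ii) *There is a Minty solution $x^*$ on the boundary of the orthant, and $T(x^*)=0$.*

iii) *With $\lambda_k=1$ and $e^k=0$, equation* (3.1) *has exactly one solution $x^k$ for every $x^{k-1}\in\mathbb R^8_{++}$.*

iv) *The resulting sequence from $x^0$ is bounded. Its cluster points form a closed curve, and a nondegenerate arc of this curve contains no solution of the* (VIP).

*Proof.* Take $T$ from (5.15). The series in that formula is Lipschitz, by the choice of $b_\nu$, and has bounded support. Thus i) and ii) follow from Lemma 5.2 and Proposition 5.1, since $x^*$ belongs neither to $U$ nor to any $X_\nu$.

The dual Lipschitz constant of $T$ is at most $1/4+\sum_{\nu\ge\nu_0}4^{-\nu}\le1/2$. The contraction principle gives iii).

We next check that $T(x^k)=T_\nu(x^k)$ for $x^k\in\mathcal O_\nu$. This is clear if $\rho(x^k)=1$. Otherwise $x^k\notin B(y_0,r)$, so $t_k$ is at distance at least $c$ from $2\pi\mathbb Z$, by (5.14). Then (5.17) shows that $x^k\notin X_{\nu'}$ for $\nu'\ne\nu$. Since $\chi_\nu(x^k)=1$, the equality follows. Hence the sequence of Lemma 5.3 is the exact proximal sequence for $T$.

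By (5.13) and (5.14), its cluster set is $\{(\Gamma_\beta(t),0):t\in\mathbb R\}$. For $t$ near zero, the point $y=(\Gamma_\beta(t),0)$ satisfies $\rho(y)=1$ and $Y(y)=0$. Therefore
$$T(y)=\big(0,\ -\varepsilon\|\Gamma_\beta(t)-s^*\|\mathbf 1\big).$$
This vector has negative components, so $y$ is not a solution. □

The example extends to every $n>8$ by adding coordinates on which $T$ does not depend and in which its components are zero.

**Corollary 5.1.** *Theorem 4.3(a) of* [13] *is false as stated, for each distance of Definition 2.1.*

*Proof.* That theorem concerns quasimonotone point-to-set mappings. Besides the conditions on the distance noted after Lemma 2.1, it assumes bounded parameters and the following hypotheses:

- (H1) the iterates exist;
- (H2)′ the mapping has a nonzero value at some solution;
- (H3) the mapping is locally bounded and has closed graph.

Its conclusion is that all cluster points are solutions.

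Let $\widehat T(x)=\{T(x)\}$ for $x\in\overline C\setminus\{x^*\}$, let $\widehat T$ be empty outside $\overline C$, and put
$$\widehat T(x^*)=\{(0,\theta\mathbf 1):0\le\theta\le1\}.$$
This mapping is bounded and has closed graph and convex values. It is quasimonotone because $T$ is quasimonotone and $\langle T(x),x^*-x\rangle\le0$ for all $x$. The nonzero value $(0,\mathbf 1)$ satisfies the variational inequality at $x^*=(s^*,0)$, so (H2)′ holds.

The iterates are unchanged, and so are the values at their cluster points. Theorem 5.1 iv) now contradicts the conclusion. □

## 6. CONCLUSIONS, DISCUSSIONS AND FUTURE RESEARCH

For the distances considered here, quasimonotonicity and a Minty solution force all cluster points to be solutions when $T$ is Lipschitz. No Hölder condition with exponent below one can replace this assumption. The failure occurs with exact steps, a constant parameter and contractive subproblems.

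The relation to [13] is as follows.

- The proof of [13, Theorem 4.3(a)] repeats that of [13, Theorem 4.1]. It needs the increments $H(x,x^k)-H(x,x^{k-1})$ to have nonnegative upper limit *along the subsequence converging to the chosen cluster point*. The two cases considered there do not establish this. In our example, take $y$ on the bad arc and $x=y+(0,\mathbf 1)$. By (3.2), the increments along such a subsequence tend to $\langle T(y),x-y\rangle<0$.
- The step is valid when the induced distance is a multiple of $\|x-y\|^2$, because the increments then tend to zero. Our example therefore does not affect the logarithmic-quadratic case.
- We make no claim against the statement of [13, Theorem 4.1], which assumes pseudomonotonicity.

Three questions remain. First, we have not decided what happens for the moduli $\omega_p$ with $1<p<9$. Second, we do not know the least dimension in which an example exists. Third, the continuous mapping of Theorem 5.1 vanishes at its Minty solution, and Corollary 5.1 obtains (H2)′ by making it set-valued there. We do not know whether an example can be single-valued and continuous while taking a nonzero value at a solution.

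## REFERENCES

[1] A. Auslender, M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim., 16(2006), 697-725.

[2] A.S. Brito, J.X. da Cruz Neto, J.O. Lopes, P.R. Oliveira, *Interior proximal algorithm for quasiconvex programming problems and variational inequalities with linear constraints*, J. Optim. Theory Appl., 154(2012), 217-234.

[3] R.S. Burachik, A.N. Iusem, *A generalized proximal point algorithm for the variational inequality problem in a Hilbert space*, SIAM J. Optim., 8(1998), 197-216.

[4] Y. Censor, A.N. Iusem, S.A. Zenios, *An interior point method with Bregman functions for the variational inequality problem with paramonotone operators*, Math. Program., 81(1998), 373-400.

[5] G. Chen, M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., 3(1993), 538-543.

[6] H. Chen, J. Fan, A.M.-C. So, *A unified framework for iterate convergence of Bregman proximal methods*, arXiv:2608.05536, 2026.

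[7] H. Chen, J. Li, A.M.-C. So, *Spurious stationarity and hardness results for mirror descent*, preprint, 2024.

[8] J.-P. Crouzeix, J.A. Ferland, *Criteria for differentiable generalized monotone maps*, Math. Program., 75(1996), 399-406.

[9] K. Ding, K.-C. Toh, *Non-KKT accumulation in entropic mirror descent*, preprint, 2026 (cited from memory; details not verified).

[10] N. Langenberg, *An interior proximal method for a class of quasimonotone variational inequalities*, J. Optim. Theory Appl., 155(2012), 902-922.

[11] R.M. May, W.J. Leonard, *Nonlinear aspects of competition between three species*, SIAM J. Appl. Math., 29(1975), 243-253.

[12] F. Orabona, *Last-iterate convergence of optimistic multiplicative weight update*, preprint, 2026 (cited from memory; details not verified).

[13] E.A. Papa Quiroz, S. Cruzado Acuña, *Linear and superlinear convergence of an inexact algorithm with proximal distances for variational inequality problems*, Fixed Point Theory, 23(2022), no. 1, 311-330.

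[14] E.A. Papa Quiroz, L. Mallma Ramirez, P.R. Oliveira, *An inexact algorithm with proximal distances for variational inequalities*, RAIRO Oper. Res., 52(2018), 159-176.

[15] R.T. Rockafellar, *Monotone operators associated with saddle-functions and minimax problems*, Proc. Sympos. Pure Math., 18(1970), Part 1, 241-250.
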